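# Opportunistic Multichannel Access with Lost Acknowledgements: Uniform Bounds on the Price of Imperfect Observation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In opportunistic access over Gilbert–Elliott channels, a transmitter and its receiver hop together because both see the same acknowledgements (ACKs). One lost ACK destroys this common history. We ask how much of the optimal throughput survives when there is no control channel. Consider any number of independent, non-identical, nonnegatively correlated channels with arbitrary false alarm probabilities. We prove that losing ACKs with probability $\eta$ costs at most $O((\eta\log(1/\eta))^{1/3})$ times the peak rate, with an absolute constant. The protocol uses shared randomness, one header bit, and ACKs that list earlier unacknowledged deliveries. Negative correlations bounded away from $-1$ are also covered. For equal rates and nonnegative correlation, false alarms of probability $\epsilon$ cost $\Theta(\sqrt\epsilon)$ in the worst case. Lost ACKs can cost $\Omega(\sqrt\eta)$, and we leave the gap between the two exponents open. For dependent channels, any $\eta>0$ can destroy almost all throughput. The upper bounds rest on an exact inequality for the joint problem: under nonnegative correlation, one slot is never worth more than the peak rate, even counting all future use of the information it provides.**

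***Index Terms*—Restless bandit; imperfect observation; lost acknowledgement; synchronization; value of information**

## I. INTRODUCTION

### A. Background

A user who can sense one of many Markov channels per slot gains throughput by learning from past outcomes. The user consists of two devices, and a packet gets through only if both choose the same channel. Wang, Chen, Yu and Win [1], following [2], [3], therefore base every decision on the ACKs and assume that ACKs are never lost.

This assumption is what reduces the system to a single restless bandit problem. After a lost ACK the two ends hold different beliefs and follow different hopping sequences. They can repair the disagreement only by finding each other on a good channel, which may take arbitrarily long. In other coordination problems, an arbitrarily small message loss changes what is achievable [11], [12]. We ask whether this happens here, as the channels become more numerous, slower or more rarely available.

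### B. Related Works

With perfect sensing, the myopic policy is optimal for identical positively correlated channels [4]. For non-identical channels, the Whittle index is known [5], and a 2-approximation is known under positive correlation [6].

False alarms are treated in [1], [3] under an upper bound on their probability that vanishes for slowly varying channels. Indexability is proved in [7] under bounds on the discount factor and studied further in [8]. We use no index formula. All these works have a single decision maker.

Unnikrishnan and Veeravalli [9] point out that hidden terminals make ACK-based synchronization unreliable. The protocols of [10] keep the two ends together by means of statistics shared in acknowledged packets. We know of no earlier guarantee, uniform over channel statistics, that compares a system with lossy ACKs to the optimum with reliable ones.

### C. Our Work and Contributions

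**Table I** lists the results. Losses are additive, in units of the peak rate. The upper bounds depend neither on the number of channels nor on how slow or rarely good they are.

TABLE I. WORST-CASE THROUGHPUT LOSS

| imperfection | channels | loss |
|---|---|---|
| a fraction $f$ of decisions overridden | independent, nonnegative correlation | at most $f$ |
| ACK loss $\eta$ | same | between $\Omega(\eta^{1/2})$ and $O((\eta\log\frac1\eta)^{1/3})$ |
| false alarms $\epsilon$ | same, equal rates | $\Theta(\epsilon^{1/2})$ |
| any fixed ACK loss $\eta>0$ | dependent | can approach the whole throughput |

The first row follows from a bound on the value of one slot. It makes the cost of a disagreement proportional to its duration, however valuable the information held at that moment. A coupling inequality of similar form is used for identical, perfectly sensed channels in [4]. Our proof instead combines an induction with a comparison of experiments in the sense of Blackwell [14].

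To keep disagreements short, we adapt the alternating-bit idea [13] so that it protects a meeting channel. The example for dependent channels is in the spirit of tracking an unstable source over a lossy link [15].

## II. System Model

There are $N$ independent stationary Markov chains $S_i(t)\in\{0,1\}$, where 1 means good. Their transition probabilities $p^{(i)}_{ab}$ lie in $(0,1)$. Dropping the channel index when it is clear, put

$$\pi=\frac{p_{01}}{p_{01}+p_{10}},\qquad \rho=p_{11}-p_{01},\qquad s=1-|\rho|.$$

In each slot the transmitter and the receiver each choose a channel. If both choose $i$, the slot is a *look* at $i$. Otherwise it is *idle*.

A look *delivers* a packet if the channel is good and there is no false alarm. A false alarm has probability $\epsilon_i<1$, and we write $\kappa_i=1-\epsilon_i$. A delivery earns $B_i>0$. We normalize the peak rates so that $c_i:=\kappa_iB_i\le1$. In [1], $B_i=1$.

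The receiver answers each delivery with an ACK, which is lost with probability $\eta$. False alarms and ACK losses are independent of each other, across slots, and of the channel states.

A *protocol* tells each end which channel to choose. The receiver observes deliveries, and the transmitter observes the ACKs that arrive. Packets and ACKs may carry control data free of charge, and the ends may share randomness. There is no other link. As in [1], detector outputs are not used to select channels, so missed detections play no role.

The *log* records, for each slot, both channel choices, whether there was a delivery, and whether an ACK arrived. Given the log and the protocol's randomness, the channel states are independent. Their belief vector $\mathbf w=(\omega_1,\dots,\omega_N)$ evolves in two steps:

1. A look at $i$ replaces $\omega_i$ by 1 after a delivery, and by $\varphi_i(\omega_i)=\epsilon_i\omega_i/(1-\kappa_i\omega_i)$ otherwise. We take $\varphi_i\equiv0$ if $\epsilon_i=0$.
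2. Every coordinate is updated by $\mathcal T_i(\omega)=p^{(i)}_{01}+\rho_i\omega$. We denote the joint map by $\mathcal T$.

When $\eta>0$, neither end need know the log.

## III. Problem Formulation

The *throughput* of a protocol is $\liminf_T T^{-1}\mathbb E[\text{reward in slots }1,\dots,T]$. Let $g(\boldsymbol\epsilon,\eta)$ be its supremum over protocols. We want to compare it with $g(\boldsymbol\epsilon,0)$, the average-reward optimum of the model in [1], and with $g(\mathbf 0,0)$.

For a function $F$ of the belief vector, its expectation just after a look at $i$ is

$$L_iF(\mathbf w)=\kappa_i\omega_iF(1,\mathbf w_{-i})+(1-\kappa_i\omega_i)F(\varphi_i(\omega_i),\mathbf w_{-i}).$$

With reliable ACKs and discount factor $\beta\in(0,1]$, the optimal $n$-slot values satisfy $V_0=0$ and

$$V_{n+1}(\mathbf w)=\max_i\big\{c_i\omega_i+\beta L_i(V_n\circ\mathcal T)(\mathbf w)\big\}.\tag{1}$$

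Below, $O(1)$ denotes a term that may depend on the system but not on $T$.

## IV. Technical Preliminary: Value Functions and Deficits

The two lemmas of this section use standard arguments. See [7] for related Lipschitz estimates.

**Lemma 1.** $V_n$ is convex in each coordinate, and it is $(c_i/s_i)$-Lipschitz in $\omega_i$.

*Proof.* The value of a fixed policy is affine in each $\omega_i$, which gives convexity.

If $G$ is $C$-Lipschitz on $[0,1]$, then so is $u\mapsto\kappa uG(1)+(1-\kappa u)G(\varphi(u))$. Indeed, its derivative has absolute value at most

$$C\kappa(1-\varphi(u))+C(1-\kappa u)\varphi'(u)=C\,\frac{\kappa(1-u)+\epsilon}{1-\kappa u}=C.$$

A look at another channel only averages with weights that do not depend on $\omega_i$. So (1) turns a Lipschitz constant $C$ into at most $c_i+|\rho_i|C$, and induction completes the proof. □

By Jensen's inequality, $L_iF\ge F$ for every $F$ that is convex in each coordinate.

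**Lemma 2.** There are a number $g$ and a function $h$, with the convexity and Lipschitz properties of Lemma 1, such that

$$g+h(\mathbf w)=\max_i\big\{c_i\omega_i+L_i(h\circ\mathcal T)(\mathbf w)\big\}.\tag{2}$$

Moreover, $g=g(\boldsymbol\epsilon,0)$.

*Proof.* For $\beta<1$ let $V^\beta=\lim_nV_n$, and fix a belief $\mathbf w_0$. By Lemma 1 and the Arzelà–Ascoli theorem, along some sequence $\beta\uparrow1$ we have $V^\beta-V^\beta(\mathbf w_0)\to h$ uniformly and $(1-\beta)V^\beta(\mathbf w_0)\to g$. Passing to the limit in (1) gives (2).

Define the *deficit* of an action $a$, either a look or idling, by

$$d(\mathbf w,a)=g+h(\mathbf w)-\mathbb E\big[\text{reward}+h(\text{next belief})\mid\mathbf w,a\big].$$

All deficits are nonnegative, by (2) and Jensen's inequality. Since $h$ is bounded, telescoping gives, for every protocol and every $\eta$,

$$\mathbb E[\text{reward in slots }1,\dots,T]=gT-\mathbb E\sum_{t\le T}d(\mathbf w(t),a(t))+O(1).\tag{3}$$

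When $\eta=0$, both ends know $\mathbf w$ and can choose a maximizer in (2), which has deficit zero. □

Fix one maximizer in (2) for each $\mathbf w$, and call it the *greedy* channel.

## V. Summary of Main Results

Let $\Lambda=1$ if all $\rho_i\ge0$. Otherwise let $\Lambda=\max\{1/s_i:\rho_i<0\}$. For example, $\Lambda\le2$ if all $\rho_i\ge-1/2$.

**Theorem 1 (Value of a slot).** For all $n\ge0$, $\beta\in(0,1]$ and $\mathbf w\in[0,1]^N$,

$$V_{n+1}(\mathbf w)\le\Lambda+\beta V_n(\mathcal T\mathbf w).\tag{4}$$

Consequently, a protocol that makes the greedy look in all but an expected long-run fraction $f$ of the slots has throughput at least $g(\boldsymbol\epsilon,0)-\Lambda f$. The exceptional slots may be chosen adaptively.

Our central result is the following.

**Theorem 2 (Lost ACKs).** For every system of Section II and every $\eta\in(0,1)$,

$$g(\boldsymbol\epsilon,\eta)\ge g(\boldsymbol\epsilon,0)-10\Lambda\big(\eta\ln(e/\eta)\big)^{1/3}.$$

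The protocol needs one control bit per packet. Each ACK lists the times of the unacknowledged deliveries since the previous ACK arrival.

**Theorem 3 (False alarms).** If $B_i=1$, $\rho_i\ge0$ and $\epsilon_i\le\epsilon$ for all $i$, then

$$g(\boldsymbol\epsilon,0)\ge g(\mathbf 0,0)-10\sqrt\epsilon.$$

**Corollary 1.** Under the assumptions of Theorem 3,

$$g(\boldsymbol\epsilon,\eta)\ge g(\mathbf 0,0)-10\sqrt\epsilon-10\big(\eta\ln(e/\eta)\big)^{1/3}.$$

**Theorem 4 (Lower bound).** For each $\mu\in(0,1/2]$ there is a system of identical, positively correlated channels with $B_i=1$ in which both $g(\mu\mathbf 1,0)$ and $g(\mathbf 0,\mu)$ are at most $g(\mathbf 0,0)-\sqrt\mu/250$.

**Theorem 5 (Independence is needed).** For each $N=2^n$, $n\ge1$, there is a jointly Markov system of $N$ dependent channels, with unit rates and no false alarms, such that:

1) throughput $1/2$ is achievable when $\eta=0$;
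2) every protocol has throughput at most $4/((1-\eta)\eta^2N)$ when $0<\eta<1$.

## VI. The Value of a Slot

We first show that an early look is no more informative than a later look that takes place only with a certain probability.

**Lemma 3.** Let $\rho_i\ge0$ and $\mathbf y=\mathcal T\mathbf w$. There is $\theta\in[0,1]$ with $\theta(1-y_i)\le1-\omega_i$ such that, for every $F$ convex in each coordinate,

$$L_i(F\circ\mathcal T)(\mathbf w)-F(\mathbf y)\le\theta\big(L_iF(\mathbf y)-F(\mathbf y)\big).$$

*Proof.* Let $S$ and $S'$ be the present and next states of channel $i$. Put

$$\theta=\mathbb P(S=0\mid S'=0)-\mathbb P(S=0\mid S'=1).$$

Then $\theta\in[0,1]$ because $\rho_i\ge0$. Also

$$\theta\le\mathbb P(S=0\mid S'=0)\le\frac{1-\omega_i}{1-y_i}.$$

The pair $(S',S)$ can be generated by drawing $S'$ and tossing an independent coin. With probability $\theta$, set $S=S'$. Otherwise, set $S$ equal to an independent bit whose mean is $\mathbb P(S=1\mid S'=0)/(1-\theta)$.

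Now $L_i(F\circ\mathcal T)(\mathbf w)$ is the expectation of $F$ at the posterior of $S'$ after a look at $S$. Revealing the coin as well can only increase this expectation, by Jensen's inequality. On the first outcome of the coin, the look is a look at $S'$. On the second, it is uninformative. The resulting expectation is $\theta L_iF(\mathbf y)+(1-\theta)F(\mathbf y)$. □

*Proof of Theorem 1.* We use induction on $n$. For $n=0$, (4) holds because $c_i\le1$.

Suppose that $V_n\le\Lambda+\beta V_{n-1}\circ\mathcal T$ everywhere. For all $\mathbf y$ and $i$, (1) gives

$$V_n(\mathbf y)\ge c_iy_i+\beta L_i(V_{n-1}\circ\mathcal T)(\mathbf y)\ge c_iy_i+L_iV_n(\mathbf y)-\Lambda.$$

Hence

$$L_iV_n(\mathbf y)-V_n(\mathbf y)\le\Lambda-c_iy_i.\tag{5}$$

Take $\mathbf y=\mathcal T\mathbf w$ and let $I_i=L_i(V_n\circ\mathcal T)(\mathbf w)-V_n(\mathbf y)\ge0$. It suffices to show that $c_i\omega_i+I_i\le\Lambda$ for each $i$.

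If $\rho_i\ge0$, Lemma 3 and (5) give

$$I_i\le\theta(\Lambda-c_i)+\theta c_i(1-y_i)\le(\Lambda-c_i)+c_i(1-\omega_i)=\Lambda-c_i\omega_i.$$

If $\rho_i<0$, Lemma 1 gives $I_i\le|\rho_i|/s_i$, so $c_i\omega_i+I_i\le1/s_i\le\Lambda$. This proves (4).

Taking the limits used in Lemma 2, we obtain

$$g+h(\mathbf w)\le\Lambda+h(\mathcal T\mathbf w).\tag{6}$$

By Jensen's inequality, every deficit is therefore at most $\Lambda$. The last assertion follows from (3). □

## VII. Synchronization under Lost Acknowledgements

Put $\gamma=(\eta\ln(e/\eta))^{1/3}$. We may assume $\gamma\le1/10$, since otherwise Theorem 2 is trivial. Write $\alpha=\gamma(1-\eta)$.

### A. A Beacon Distribution

A *good period* is a maximal run of good slots of one channel. Define

$$q=\max\Big\{\sum_i\pi_i\min\big(2\kappa_iu_i,\;p^{(i)}_{10}\big):\ u_i\ge0,\ \sum_iu_i\le1\Big\}.\tag{7}$$

Choose a maximizer $u$ with $2\kappa_iu_i\le p^{(i)}_{10}$ for all $i$. Then $q=2\sum_i\kappa_i\pi_iu_i\in(0,2]$.

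The next lemma shows that no protocol finds new good periods at a rate above $q$.

**Lemma 4.** Let $C_T$ be the number of good periods that contain a delivery in slots $1,\dots,T$. Every protocol satisfies $\mathbb EC_T\le qT+N$.

*Proof.* Fix a channel and condition on the past log. Let $y$ be the probability that the channel is good and its current good period has had no delivery. We claim that $y\le2\pi$.

If $\rho<0$, then $y\le p_{01}=(1-\rho)\pi\le2\pi$.

If $\rho\ge0$, let $b$ be the probability that the channel is bad. We check that $\pi b-(1-\pi)y\ge0$ at all times:

- Initially this quantity is zero.
- A delivery sets $y=b=0$.
- A look without a delivery multiplies $y/b$ by $\epsilon$.
- A transition gives $y'=yp_{11}+bp_{01}$ and $b'\ge yp_{10}+bp_{00}$. Hence $\pi b'-(1-\pi)y'\ge\rho\,(\pi b-(1-\pi)y)$.

Since $b\le1-y$, it follows that $y\le\pi$.

If channel $i$ is looked at $v_iT$ times in expectation, its expected contribution to $C_T$ is thus at most $2\kappa_i\pi_iv_iT$. The contribution is also at most the expected number of its good periods that meet $[1,T]$, which is at most $1+\pi_ip^{(i)}_{10}T$. Sum over $i$ and use (7). □

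Using shared randomness, label the slots independently as follows:

- *type 0*, with probability $\gamma$;
- *type 1*, with probability $\gamma$;
- *beacon on channel $i$*, with probability $\gamma u_i$;
- *data*, otherwise.

Both ends use channel $i$ in a beacon on $i$. Call a beacon slot a *hit* if it produces a delivery whose ACK arrives.

**Lemma 5.** Any fixed $G+1$ consecutive slots contain no hit with probability at most $e^{-G\alpha q/4}$.

*Proof.* Put $w_i=\alpha\kappa_iu_i\le p^{(i)}_{10}/2$. Given the channel states, slots are hits independently, with probabilities $\sum_iw_iS_i(t)$. The required probability is therefore at most

$$\prod_i\mathbb E\exp\Big(-w_i\sum_{t=0}^GS_i(t)\Big).\tag{8}$$

Fix a channel with transition matrix $P$, and set

$$D=\operatorname{diag}(1,e^{-w}),\qquad x=\frac{w}{2(p_{01}+p_{10})}\le\frac14,\qquad F=(1,\,1-x)^\top.$$

Then $(DPF)(0)=1-p_{01}x$, and

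$$(DPF)(1)\le e^{-w+2p_{10}x}F(1)=e^{-2p_{01}x}F(1)\le(1-p_{01}x)F(1).$$

So the spectral radius of $DP$ is at most $1-p_{01}x=1-w\pi/2$.

The matrix $M=D^{1/2}PD^{1/2}$ has the same spectrum. It is self-adjoint with respect to the stationary law, because a two-state chain is reversible. This channel's factor in (8) equals $\langle D^{1/2}\mathbf 1,M^GD^{1/2}\mathbf 1\rangle$, which is at most $e^{-Gw\pi/2}$. Finally, $\sum_iw_i\pi_i=\alpha q/2$. □

### B. The Protocol

A log determines a belief vector, the number $k$ of ACKs that have arrived, and two channel registers $z_0,z_1$. Both registers initially name channel 1. The $j$th ACK to arrive writes its channel into $z_{j\bmod2}$.

Each end keeps its own version of the log and applies the same rule to it:

- in a data slot, use the greedy channel;
- in a slot of type $b$, use $z_b$;
- in a beacon slot, use the beacon's channel.

When an end receives nothing, it records that both ends used its channel and that nothing was delivered. Each packet carries the bit $k\bmod2$. Each ACK lists the times of the unacknowledged deliveries since the previous ACK arrival.

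These data maintain two invariants:

1. After a delivery, the receiver holds the true log, except that it records the current ACK as having arrived.
2. After an ACK arrives, the transmitter holds the true log.

Both follow by induction. The header bit tells the receiver whether its previous ACK arrived. It then knows the last arrival and can replay the transmitter's choices since that time. Likewise, the list in an ACK lets the transmitter replay the receiver's choices.

Call a slot an *outage slot* if the most recent earlier delivery was not acknowledged. In every other slot both logs are true. Hence every data slot outside an outage is a greedy look.

In an outage slot, the transmitter records the true $k$ arrivals, and the receiver records those and one more. The extra arrival changes only $z_{(k+1)\bmod2}$. Therefore:

**(A)** During an outage, in every slot of type $k\bmod2$, both ends use the channel of the last ACK that arrived.

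### C. The Duration of Outages

**Lemma 6.** For every integer $G\ge0$, the expected number of outage slots among the first $T$ is at most

$$\Big[\frac\eta\alpha+\eta q\Big(1+\frac1\alpha\Big)(G+1)+e^{-G\alpha q/4}\Big]T+O(1).$$

*Proof.* Let the deliveries occur at times $\tau_1<\tau_2<\cdots$, on channels $i_1,i_2,\dots$. In this proof we condition on the past channel states as well as the log.

Suppose the ACK at $\tau_n$ arrives and the one at $\tau_{n+1}$ is lost. This starts an *episode*, consisting of the slots after $\tau_{n+1}$ up to and including the next ACK arrival. Its *anchor* is $i_n$. The episode is *anchored* as long as the anchor has stayed good since $\tau_n$.

Every outage slot belongs to an episode, except when the very first ACK is lost. We treat that initial outage as one extra episode with no anchor.

*Anchored slots.* Let $i=i_n$. In each slot of an episode that is still anchored, the anchor turns bad with probability $p_{10}^{(i)}$. If it stays good, the episode ends with probability at least $\alpha\kappa_i$, by (A). So the expected number of anchored slots in the episode is at most $1/(\alpha\kappa_i)$.

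A look at $i$ delivers with probability at most $\kappa_i$. Hence

$$\mathbb E\sum_{\tau_n\le T}1/\kappa_{i_n}\le T.$$

The ACK at $\tau_{n+1}$ is lost with probability $\eta$, independently of the past. The expected total of anchored slots is therefore at most $\eta T/\alpha$.

*Episodes that lose their anchor.* Put

$$\sigma_i=\frac{p^{(i)}_{10}}{p^{(i)}_{10}+p^{(i)}_{11}\kappa_i}.$$

After a delivery on $i$, the channel turns bad before its next good slot without a false alarm with probability $\sigma_i$. In that event, the delivery is the last one of its good period. Consequently,

$$\mathbb E\sum_{\tau_n\le T}\sigma_{i_n}\le\mathbb EC_T.\tag{9}$$

An episode can lose its anchor in two ways.

- The anchor has already been bad by time $\tau_{n+1}$. Then delivery $n$ is the last of its good period. The expected number of such episodes is at most $\eta\,\mathbb EC_T$.
- The anchor turns bad during the episode. Given that the episode starts anchored, this has probability at most $p_{10}/(p_{10}+p_{11}\alpha\kappa)\le\sigma_{i_n}/\alpha$. By (9), the expected number of such episodes is at most $\eta\,\mathbb EC_T/\alpha$.

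By Lemma 4, the expected number of episodes with unanchored slots is at most $\eta q(1+1/\alpha)T+O(1)$.

*Unanchored slots.* Charge the first $G+1$ unanchored slots of an episode to that episode. A hit ends an episode, so every later unanchored slot is preceded by $G+1$ slots without a hit. By Lemma 5, the expected number of such slots is at most $Te^{-G\alpha q/4}$. Adding the three contributions proves the lemma. □

*Proof of Theorem 2.* Take $G=\lceil4\ln(1/\gamma)/(\alpha q)\rceil$. We have

$$\eta\le\gamma^3,\qquad \eta\ln(1/\gamma)\le\gamma^3/3,\qquad \alpha\ge0.999\gamma.$$

Since $q\le2$,

$$\eta q(G+1)\le\frac{4\gamma^3}{3\alpha}+4\gamma^3\le1.74\gamma^2,\qquad 1+\frac1\alpha\le\frac{1.11}\gamma.$$

The three terms in Lemma 6 are thus at most $0.11\gamma$, $1.94\gamma$ and $\gamma$. Slots that are not data slots have frequency at most $3\gamma$. So the look is greedy in all but a fraction $7\gamma$ of the slots, and Theorem 1 applies. □

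## VIII. The Price of False Alarms

*Proof of Theorem 3.* Put $\gamma=\sqrt\epsilon$, and assume $0<\gamma\le1/10$; the other cases are trivial. Let $g$, $h$ and the greedy rule be those of the system without false alarms. We measure deficits of the noisy system with this pair $(g,h)$. The telescoping identity (3) still holds.

*Two deficit bounds.* By (6) with $\Lambda=1$ and Jensen's inequality, any noisy look at $i$ has deficit at most $1-\kappa_i\omega_i$. This is its probability of failing to deliver.

Now let $i$ be greedy, and write $\omega=\omega_i$ and $\varphi=\varphi_i(\omega)$. The function $H(u)=h(\mathcal T(u,\mathbf w_{-i}))$ is $(\rho/s)$-Lipschitz. The deficit of a noisy look at $i$ equals

$$\epsilon_i\omega+\epsilon_i\omega\big(H(1)-H(\varphi)\big)+(1-\omega)\big(H(0)-H(\varphi)\big).$$

Since $(1-\omega)\varphi\le\epsilon_i\omega$, this is at most $\epsilon\omega(1+2\rho/s)\le2\epsilon\omega/s$.

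*The policy.* Call a channel *urgent* if $s\le\gamma$ and its odds $o=\omega/(1-\omega)$ satisfy $o\ge s/\gamma$. If a channel is urgent and no lock is in progress, start a *lock*: look at that channel until it is no longer urgent. If no channel is urgent, look at the greedy one.

Outside locks we have $\omega/s\le1/\gamma$, so the deficit is at most $2\gamma$. It remains to bound the number of failed looks in a lock.

*Runs of failures.* A failure at odds $o\ge s/\gamma$ leads to odds at most

$$\frac{s+\epsilon o}{1-s}\le(2\gamma+2\gamma^2)\,o\le\sqrt\gamma\,o.$$

A run of failures in a lock, starting at odds $o$, therefore has length at most

$$K(o)=1+\frac{\ln(o\gamma/s)}{\ln(1/\sqrt\gamma)}\le\frac{o\gamma}s.$$

We always have $o\le1/p_{10}$ and $p_{10}\le s\le\gamma$. Since $t\ln(1/t)$ increases on $(0,1/e)$,

$$p_{10}K(o)\le p_{10}+\frac{4p_{10}\ln(1/p_{10})}{\ln(1/\gamma)}\le5\gamma.\tag{10}$$

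A sufficiently long bad period ends the lock. Hence lock lengths have bounded conditional expectation.

*The length of a lock.* Let a lock start at belief $\omega$ and last $\ell$ slots. With probability $\kappa\omega$ the first look delivers, and the belief becomes $p_{11}\ge1-\gamma$. In each slot the expected belief falls by at most $s$, and at the end of the lock the belief is below $1/2$. Optional stopping gives

$$\mathbb E\ell\ge\frac{\kappa\omega(1/2-\gamma)}s\ge\frac\omega{3s}.$$

*Counting failures.* There are three kinds of failure in a lock.

- False alarms contribute at most $\epsilon\,\mathbb E\ell$.
- A run of bad slots at the start contributes at most $(1-\omega)K(o)\le\gamma\omega/s\le3\gamma\,\mathbb E\ell$.
- Every other run of bad slots begins with a good-to-bad transition, which follows each lock slot with probability at most $p_{10}$. By (10), these runs contribute at most $5\gamma\,\mathbb E\ell$.

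The expected deficit of the lock is thus at most $9\gamma\,\mathbb E\ell$. Summing over the locks that start by time $T$, and over the remaining slots, bounds the total expected deficit by $9\gamma T+O(1)$. Now apply (3). □

## IX. Lower Bounds

### A. Independent Channels

*Proof of Theorem 4.* Let $m=\lceil\mu^{-1/2}\rceil$ and $p=1/(10m)$. Give every channel $p_{10}=p$ and $p_{01}=p^2/(1-p)$. Then $\pi=p$, $s\ge p$ and $mp_{01}\le p/9$.

Without errors, visit the channels cyclically and stay on each until it is found bad. Every visit starts with belief at least $p(1-\rho^N)$. A visit that starts with belief $\omega$ has $\omega/p$ deliveries and $1+\omega/p$ looks in expectation. Hence $\liminf_{N\to\infty}g(\mathbf 0,0)\ge1/2$.

In either noisy system, a look at a good channel produces an ACK at the transmitter with probability $1-\mu$. Condition on the protocol's randomness. Let $\mathbf w$ be the belief of an observer who sees the log and the true state at every look.

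*A potential.* We use a Lagrangian potential of the kind found in [6]:

$$\Psi(\mathbf w)=\sum_j\frac{(\omega_j-p)^+}{2p}.$$

Define the *slack* of a slot as

$$\tfrac12+\Psi(\mathbf w)-\mathbb E\big[\mathbf 1\{\text{look at a good channel}\}+\Psi(\text{next belief})\big].$$

Direct calculation shows that the slack is a sum of nonnegative terms:

- at least $(\omega_j-p)^+/2$ for each channel $j$ not looked at;
- $(1-\omega_i/p)^+/2$ for a look at $i$, or $1/2$ for an idle slot.

Let $Y_T$ be the expected number of looks at good channels up to time $T$. Then

$$Y_T+\mathbb E[\text{total slack}]\le T/2+O(1).\tag{11}$$

*Slack after an ACK.* Suppose an ACK arrives on channel $i$ in slot $t-1$. We show that the expected slack in slots $t,\dots,t+m$, counted up to and including the next ACK arrival, is at least $\sqrt\mu/60$.

If slot $t$ is not a look at $i$, or if $\sum_{j\ne i}(\omega_j-p)^+\ge1/10$, then its slack is already at least $1/20$. Assume that neither holds.

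Until another ACK arrives, the transmitter follows a predetermined sequence of channels. Let $E$ be the event that all channels other than $i$ in this sequence at times $t+1,\dots,t+m$ are bad throughout $[t,t+m]$. This event is independent of channel $i$ and of the errors in slot $t$. A union bound gives

$$\mathbb P(E^c)\le\tfrac1{10}+m(p+mp_{01})<\tfrac14.$$

Suppose first that the sequence returns to $i$ during $(t,t+m]$. With probability at least $3p/4$, channel $i$ is bad at $t$ and $E$ occurs. Then no ACK arrives before the first return, at which time $\omega_i\le p/9$. That slot has slack at least $4/9$, whether it is a look or idle. The expected slack is at least $p/3\ge\sqrt\mu/60$.

Suppose instead that the sequence does not return. With probability at least $0.9\mu\cdot\frac34$, channel $i$ is good at $t$, no ACK arrives in that slot, and $E$ occurs. For the next $m$ slots no ACK arrives, channel $i$ is not looked at, and $\omega_i\ge(1-p)^m\ge0.9$. Each of these slots has slack at least $0.4$. The expected slack is at least $0.27\mu m\ge\sqrt\mu/60$.

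*Summation.* The intervals charged to different ACKs are disjoint. The expected number of ACK arrivals is $(1-\mu)Y_T\ge Y_T/2$. By (11), the throughput is at most

$$\frac1{2(1+\sqrt\mu/120)}\le\frac12-\frac{\sqrt\mu}{242}.$$

Taking $N$ large completes the proof. □

### B. Dependent Channels

*Proof of Theorem 5.* Number the channels modulo $N=2^n$. Exactly one channel $X_t$ is good in slot $t$. It moves by $X_{t+1}=2X_t+b_t$, where the $b_t$ are independent fair bits.

With reliable ACKs, wait on one channel until the first delivery. From then on, look at $2X_t$ in slot $t+1$. The outcome reveals $X_{t+1}$, and the throughput is $1/2$.

Now let $\eta>0$, and condition on the entire past at an ACK arrival. After $j$ more slots, the good channel is uniform on $2^{\min(j,n)}$ positions. The transmitter follows a predetermined sequence until the next arrival. So an ACK arrives within $G$ slots with probability at most

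$$(1-\eta)\sum_{j=1}^G2^{-\min(j,n)}\le1-\eta+G/N.$$

Take $G=\lfloor\eta N/2\rfloor$. The wait for the next arrival, truncated at $G+1$, has conditional mean at least $\eta^2N/4$. Hence ACKs arrive at rate at most $4/(\eta^2N)$. The delivery rate is this rate divided by $1-\eta$. □

## X. Conclusion

For independent Gilbert–Elliott channels whose correlations are bounded away from $-1$, the optimal throughput is continuous at $\eta=0$, uniformly over all such systems and without a control channel. This uniform continuity fails for dependent channels. With equal rates and nonnegative correlation, the worst-case price of false alarms is exactly of order $\sqrt\epsilon$.

The guarantees are additive, and their constants make them informative only for small error probabilities. The protocols use an optimal rule for reliable ACKs, whose computation we do not address. We have not determined the exact exponent for lost ACKs, which lies between $1/3$ and $1/2$. It also remains open whether $\Lambda$ can be replaced by an absolute constant for nearly alternating channels.
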